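# How Many Items Must a Producer-Side Experiment Misplace? The Optimal Trade-Off for Two Rankers

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer-side experiment compares two rankers by randomizing the ranked items and showing each consumer one merged list. The merge may put an item in a spot that neither ranker chose for it. We determine how many such misplaced items are needed for the expected readout difference to be exactly $c$ times the true effect. We assume that items are randomized independently and that an item's outcome depends on the ranking only through its own spot. Suppose the rankers disagree on $n$ items. For a fixed traffic split $(p_0,p_1)$ and fixed $0<c<1-p_0p_1$, we find the minimum expected number within $O(\sqrt n)$, for every pair of rankers. The formula depends only on the cycle lengths of the permutation relating them, and an explicit design attains it. Under an equal split, the worst-case misplaced fraction converges to
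$$\max_{k\ge1}\frac{c-1/(k+1)}{2k-1}.$$
Keeping half of the effect therefore costs one item in eighteen. Under any split, the precision $np_0p_1c^2$ is at most twice the expected number of misplaced items plus a quarter of the number of cycles, and the factor two is sharp.

## 1 Introduction

A change to a recommender system affects both the consumers who read its lists and the producers whose items fill them. The effect on consumers can be measured by showing the control ranking to some of them and the treatment ranking to others. In such a test, every placement is one that a candidate ranker actually proposed.

A producer-side experiment randomizes the items instead. Control items should appear where the control ranker puts them, and treatment items where the treatment ranker puts them. These requests conflict, and resolving the conflicts can move items to spots that neither ranker proposed. We call such items *misplaced*. They are a cost to consumers that a consumer-side test does not have.

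Wang and Ba (2023) give principles for resolving conflicts fairly. They also report that an earlier production design had put about 85% of creators in wrong positions. This suggests a question that, to our knowledge, has not been studied: **how much misplacement does a valid experiment require?**

We answer it for two rankers in their model, with independent item randomization and position-based outcomes. We call a design *calibrated with gain $c$* if its expected readout difference is always $c$ times the true effect. Suppose the rankers disagree on $n$ items, which form $K$ cycles, and let $M$ be the expected number of misplaced items. There are three main findings.

- For a fixed split and a fixed gain $c<1-p_0p_1$, the least possible $M$ is a sum of explicit costs over the cycles, up to $O(\sqrt n)$. The cost per item is non-decreasing in the cycle length, and its limit has a closed form under an equal split.
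- Every calibrated design satisfies $np_0p_1c^2\le 2M+K/4$, and the factor two is sharp for every split. When there are few cycles, precision must be paid for with misplaced items, however small the ramp.
- A calibrated design that also obeys Wang and Ba's consistency principle has $M\ge(1-c)(n-2K)$. For one long cycle, an equal split and $c=1/4$, this is about 75% of the items, while the optimum tends to less than 1%.

Section 2 reviews earlier work, and Section 3 sets up the notation. Section 4 gives the lower bounds, and Section 5 gives a design that matches them. Section 6 contains examples, and Section 7 concludes. Proofs are in the appendices.

## 2 Existing Methods and Related Work

### 2.1 Counterfactual Interleaving Designs

Ha-Thuc et al. (2020) rank all items under both models and take each item's requested spot from its own group's ranking. They keep the groups small so that conflicts are rare. Nandy et al. (2021) allow large groups and sort the items by requested spot, which minimizes the squared distance to the requests. Wang and Ba (2023), whose framework we use, choose tie-breaking probabilities that make this sort consistent and monotonic. Zhu et al. (2024) study the separate bias caused by feedback loops, in a model without position conflicts.

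Sorting lets one conflict shift many later items, so a design that minimizes squared distance need not misplace few items. In addition, consistency and monotonicity ensure that an ideal ranker has the highest expected readout, but they can order two imperfect rankers incorrectly (Section 6.1). We therefore use calibration as the standard of validity.

### 2.2 Validity and Cost in Other Designs

For consumer-side interleaving, Radlinski and Craswell (2013) maximize sensitivity subject to an unbiasedness condition and a restriction on the lists shown. Our problem is a producer-side counterpart of theirs. Oosterhuis and de Rijke (2020) exhibit sign errors in interleaving, and Cheng et al. (2026) optimize power among sign-preserving assortment experiments. Shen et al. (2026) measure what consumers lose when a marketplace is divided into isolated cells.

### 2.3 The Random-Field Ising Chain

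We reduce the design problem to the ground state of an Ising chain in a random field, which is a classical object. Derrida et al. (1978) computed its ground-state energy for symmetric binary fields. Its description by the large extrema of a random walk appears in Fisher et al. (2001), and such extrema were studied by Neveu and Pitman (1989). Collin et al. (2024) give a rigorous treatment that uses a walk confined between two walls.

Appendix A borrows these ideas and proves the finite periodic versions that we need. Our contributions are the reduction, the resulting bounds on experiments, and a design that matches the bounds while staying exactly calibrated.

## 3 Notations and Concepts

### 3.1 Readouts, Calibration and Sensitivity

The control ranker $R_0$ and the treatment ranker $R_1\ne R_0$ are bijections from a finite set of items to a set of spots. The group labels $Z_d\in\{0,1\}$ are independent, with $\mathbb P(Z_d=k)=p_k\in(0,1)$. We write
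$$v=p_0p_1,\qquad X_d=Z_d-p_1 ,$$
so $X_d\in\{p_0,-p_1\}$ has mean zero and variance $v$. A *design* uses the two rankings, the labels and independent randomness to produce a ranking $R$.

Item $d$ has outcome $u(d)h(R(d))$. The utility $u\ge0$ and the non-increasing attention function $h\ge0$ are unknown. The experiment readouts and counterfactual readouts are
$$\mathrm{agg}_k=\frac1{p_k}\sum_{d:Z_d=k}u(d)h(R(d)),\qquad \mathrm{agg}_k^*=\sum_d u(d)h(R_k(d)).$$

**Definition 1.** A design is *calibrated with gain* $c>0$ if $\mathbb E[\mathrm{agg}_1-\mathrm{agg}_0]=c\,(\mathrm{agg}_1^*-\mathrm{agg}_0^*)$ for all such $u$ and $h$.

Let $\pi_d^k$ be the law of $R(d)$ given $Z_d=k$, and let $\Delta_d=\pi_d^1-\pi_d^0$. Take $u$ to be the indicator of one item and $h$ the indicator of the top $j$ spots. This shows that calibration is equivalent to
$$\Delta_d=c\,(\delta_{R_1(d)}-\delta_{R_0(d)})\quad\text{for every }d,\tag{1}$$
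where $\delta_j$ is the point mass at $j$.

An item is *disputed* if $R_0(d)\ne R_1(d)$, and $n$ is the number of disputed items. Under calibration, the readout difference over these items, divided by $nc$, is unbiased for their average effect. Independent additive outcome noise of unit variance adds $1/(nvc^2)$ to the variance of this estimator. We therefore call $nvc^2$ the *precision*.

For a design that need not be calibrated, define the *sensitivity*
$$\bar c=\frac1n\sum_{d\text{ disputed}}\big[p_1\Delta_d(R_1(d))-p_0\Delta_d(R_0(d))\big].$$
It measures how strongly an item's label changes its chances of occupying its two counterfactual spots. A calibrated design has $\bar c=c$.

### 3.2 Misplaced Items and Cycles

**Definition 2.** Item $d$ is *misplaced* if $R(d)\notin\{R_0(d),R_1(d)\}$. The expected number of misplaced items is $M$.

The permutation $R_0^{-1}\circ R_1$ divides the disputed items into $K$ cycles, of lengths $L_1,\dots,L_K\ge2$. Within a cycle of length $L$, we rename the items and spots modulo $L$ so that
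$$R_0(i)=i-1,\qquad R_1(i)=i.$$
A vector $\sigma\in\{0,1\}^L$ proposes the spot $R_{\sigma_i}(i)$ for item $i$. Two proposals collide exactly at a *descent*, meaning an index $i$ with $(\sigma_i,\sigma_{i+1})=(1,0)$. Let $D(\sigma)$ count the descents. Our lower bounds and our design both rest on the *ring problem*
$$V(r)=\max_{\sigma\in\{0,1\}^L}\Big\{\sum_{i=1}^L\sigma_iX_i-rD(\sigma)\Big\},\qquad r\ge0.\tag{2}$$
It rewards agreement with the labels and charges a price $r$ for each collision.

### 3.3 Cost Curves

Let $(W_t)_{t\in\mathbb Z}$ be a walk with $W_0=0$ whose increments $W_t-W_{t-1}$ are independent copies of $X_d$. For $r>0$, define:

- $A_r$ is the least $a\ge1$ such that $W_{-a}<-r$ and $W_{-1},\dots,W_{-a}<0$.
- $B_r$ is the least $b\ge1$ such that $W_b<-r$ and $W_1,\dots,W_b\le0$.

Each is infinite if no such index exists. Both are finite when the origin is a peak from which the walk falls by more than $r$ on each side. Put $\nu_L(r)=\mathbb P(A_r+B_r\le L)$ and $\nu_\infty(r)=\mathbb P(A_r+B_r<\infty)$. For $2\le L\le\infty$ and $0\le c\le1-v$, define
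$$f_L(r)=v-\int_0^r\nu_L(s)\,ds,\qquad \varepsilon_L(c)=\sup_{r>v}\frac{(vc-f_L(r))^+}{r-v}.\tag{3}$$

A peak needs an upward step followed by a downward step, so $\nu_L(r)\le v$. Equality holds for $r<\min(p_0,p_1)$, a range that includes $r=v$. It follows that $f_L(r)\ge v-vr$, and hence $0\le\varepsilon_L\le v$. Each $\varepsilon_L$ is convex. Since $\nu_L\uparrow\nu_\infty$,
$$\varepsilon_2(c)\le\varepsilon_3(c)\le\cdots\uparrow\varepsilon_\infty(c).\tag{4}$$

## 4 Limits on Producer-Side Designs

### 4.1 The Cost of Gain

The first theorem shows that a cycle of length $L$ costs at least $\varepsilon_L(c)$ per item. It places no restriction on where misplaced items go.

**Theorem 1.** *Every calibrated design with gain $c$ satisfies $c\le1-v$ and*
$$M\ge\sum_{i=1}^K L_i\,\varepsilon_{L_i}(c).$$

A simpler bound holds even if calibration is dropped.

**Theorem 2.** *Every design with $\bar c>0$ satisfies*
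$$n\,p_0p_1\,\bar c^{\,2}\le 2M+\frac K4 .$$

Both are proved in Appendix B. In particular, under an equal split, a design that never misplaces an item has $\bar c\le\sqrt{K/n}$.

### 4.2 The Cost of Consistency

Wang and Ba call a design *consistent* if $\pi_x^0=\pi_y^1$ whenever $R_0(x)=R_1(y)$. This condition compares two items that request the same spot, whereas (1) compares one item under its two labels. When cycles are long, consistency forces a positive fraction of misplaced items however weak the signal is.

**Proposition 1.** *Every consistent design has $M\ge\min(p_0,p_1)\,v\,(n-2K)$. If it is also calibrated with gain $c$, then $M\ge(1-c)(n-2K)$.*

The proof is in Appendix C.

## 5 An Asymptotically Optimal Counterfactual Interleaving Design

### 5.1 The Ring Rule

Consider one cycle of length $L$. Call $r>0$ *regular* if it differs from $|ap_0-bp_1|$ for all integers $a,b\ge0$ with $a+b\le L$. For a regular price $r>v$, the *ring rule* has three parts.

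1. Find a maximizer $\sigma$ of (2). Apply a uniformly random rotation before breaking ties, so that the rule is rotation invariant.
2. At each descent $i$, *release* item $i$ with probability $p_1$, and otherwise release item $i+1$.
3. Put every unreleased item $i$ at $R_{\sigma_i}(i)$.

The unreleased items occupy distinct spots. We also allow the trivial rule, which puts every item at its control spot.

**Lemma 1.** *For each finite $L\ge2$ and $0\le c\le1-v$, some mixture of at most two of these rules has the following properties. There is an $e\le\varepsilon_L(c)$ such that, for every item $i$,*
$$\mathbb P(i\text{ released}\mid Z_i=0)=\mathbb P(i\text{ released}\mid Z_i=1)=e,$$
$$\mathbb P(i\text{ put at }R_1(i)\mid Z_i=1)-\mathbb P(i\text{ put at }R_1(i)\mid Z_i=0)=c.$$

### 5.2 Placing the Released Items

If released items filled the empty spots of their own cycle, their destinations could depend on their labels and violate (1). We send them to spots vacated earlier by other items. Assume $n>25$, and put $m=\lceil\sqrt n\rceil$.

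**Step 1:** Leave the undisputed items in place. Treat each cycle of length at most $m$ as a *ring*. Starting at a uniformly random item, cut each longer cycle into $\lceil L/m\rceil$ arcs whose lengths differ by at most one. Call the last item of each arc a *cut item*. Close the arc into a ring by pretending that the cut item's treatment spot is the first item's control spot.

**Step 2:** List the disputed items around a circle, ring by ring, and choose $m$ consecutive items from a uniformly random starting point. The rings that meet these items form the *reserve*, and their control spots form the initial *pool*. An item is *active* if it is neither cut nor in the reserve. Let $\theta_d$ be the probability that $d$ is active.

**Step 3:** Each active item independently keeps its label with probability $(1-5/\sqrt n)/\theta_d$. Every other disputed item receives a fresh independent label with the same distribution. These working labels are used only for ranking. The readouts use the true labels.

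**Step 4:** Process the non-reserve rings in order. Apply the rule of Lemma 1 to the ring's working labels. Send its released items to distinct, uniformly chosen pool spots, and remove those spots from the pool. Only then add the ring's empty spots to the pool.

**Step 5:** Put the reserve items in the remaining pool spots, in a fixed order.

**Theorem 3.** *For $n>25$ and $0<c\le1-v$, this design is calibrated with gain $(1-5/\sqrt n)\,c$, and*
$$M\le\sum_{i=1}^KL_i\,\varepsilon_{L_i}(c)+6\sqrt n .$$

Lemma 1 and Theorem 3 are proved in Appendix D. Problem (2) is a two-state dynamic program, so the design runs in linear time once the prices and probabilities are tabulated. It need not satisfy Wang and Ba's principles, or their rule that conflict-free requests are always granted.

### 5.3 The Optimal Trade-Off

Let $M^*(c)$ be the infimum of $M$ over calibrated designs with gain $c$.

**Theorem 4.** *Fix the split and $0<c<1-v$.*

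*(a) As $n\to\infty$, uniformly over pairs of rankers,*
$$M^*(c)=\sum_{i=1}^KL_i\,\varepsilon_{L_i}(c)+O(\sqrt n).$$

*(b) The worst-case value of $M^*(c)/n$ converges to $\varepsilon_\infty(c)$. The same limit holds for a single cycle, and in probability for two independent uniformly random rankings.*

*(c) If $p_0=p_1=1/2$, then*
$$\varepsilon_\infty(c)=\max_{k=1,2,\dots}\frac{c-1/(k+1)}{2k-1}.$$

*(d) For every split and $c\le2/3$,*
$$\frac{vc^2}{2}\le\varepsilon_\infty(c)\le\frac{vc^2}{2\,(1-3c/4)^2}.$$

The proof is in Appendix E. Take one long cycle and then let $c\to0$. Parts (b) and (d) show that the factor two in Theorem 2 cannot be reduced for any split. They also show that, in this limit, giving up calibration saves nothing at a given sensitivity.

## 6 Examples

### 6.1 A Sign Error under Consistency and Monotonicity

Take $R_0=[x,y,z]$, $R_1=[y,z,x]$, an equal split and $h=(1,0,0)$. Wang and Ba's design resolves a conflict at spot 1 with a fair coin, and a conflict at spot 2 in favor of $z$. The probabilities of reaching the top spot are:

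| | $x$ | $y$ | $z$ |
|---|---|---|---|
| In control | 3/4 | 1/4 | 0 |
| In treatment | 0 | 3/4 | 1/4 |

With utilities $(2,1,5)$, the true effect is $-1$, but the expected readout difference is $+1/4$. Showing the ranking of the majority group is calibrated with gain $1/2$ and misplaces nothing. Theorem 2 shows that such a gain cannot remain free on long cycles.

### 6.2 The Equal Split

The table gives limits for one long cycle, from Theorem 4(c) and Proposition 1.

| Gain $c$ | 7/12 | 1/2 | 3/8 | 1/4 | 1/10 |
|---|---|---|---|---|---|
| Least misplaced fraction | 8.33% | 5.56% | 2.50% | 0.97% | 0.14% |
| Lower bound if also consistent | 41.7% | 50% | 62.5% | 75% | 90% |
| Optimal precision per misplaced item | 1.02 | 1.13 | 1.41 | 1.60 | 1.85 |

The cost has little to do with how different the rankings look. Reversing a list creates only cycles of length two, for which (3) gives $\varepsilon_2(c)=(c-1/2)^+$. Moving the top item to the bottom creates a single cycle, which by (4) has the largest cost.

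### 6.3 Three Rankers

Take two rankers, an equal split and no misplacement. The expected fraction of disputed items at their own group's spot is $(1+\bar c)/2$. By Theorem 2, its excess over chance vanishes when $K=o(n)$. Three rankers that disagree everywhere have no such obstruction.

**Proposition 2.** *Suppose three rankers give every item three different spots, and items are assigned independently and uniformly to three groups. Then some design shows every item at one of its three spots, and shows an expected fraction of at least $1/3+1/25$ at their own group's spot.*

The proof is in Appendix F. We do not claim that this design is calibrated or computationally efficient.

## 7 Conclusions

For two rankers, the misplacement needed by a calibrated experiment is governed by the cycles between the rankings. On long cycles it grows quadratically for small gains, so accepting a known attenuation of the effect removes most of the cost.

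The results assume independent item labels and position-based outcomes. They do not cover several items from one producer in the same list, or feedback between sessions. The $\sqrt n$ overhead of our construction is substantial for short lists. Our cost also counts misplaced items without measuring how far they move, and a released item may move far. The optimal trade-offs for distance-weighted costs and for three or more rankers remain open here.

## Appendix A. Two Lemmas on the Ring Problem

**Lemma A.1.** *For regular $r$, all maximizers of (2) have the same number of descents, and its expectation is $L\nu_L(r)$. Every descent $i$ of a maximizer has $(Z_i,Z_{i+1})=(1,0)$. For all $r\ge0$, we have $\mathbb EV(r)=Lf_L(r)$.*

*Proof.* Extend $X$ and $\sigma$ periodically. In this proof, $W$ is the walk with these periodic increments. Call $\tau$ a *peak* if there are $a<\tau<b$ with $b-a\le L$ such that
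$$W_a,W_b<W_\tau-r,\qquad W_s<W_\tau\ \ (a\le s<\tau),\qquad W_s\le W_\tau\ \ (\tau<s\le b).$$
Partition this event according to the choices of $a$ and $b$ nearest to $\tau$. Each part depends on at most $L$ consecutive increments, and these are independent. Hence $\tau$ is a peak with probability $\nu_L(r)$.

Let $r$ be regular and let $\sigma$ be a maximizer. We show that $D(\sigma)$ is the number of peaks per period.

Suppose $\sigma$ is constant. A peak would supply a rise and a fall of more than $r$, each over fewer than $L$ steps. Flipping $\sigma$ on the appropriate interval would gain more than $r$ and create one descent. So there is no peak.

Otherwise $\sigma$ splits into blocks $(\alpha,\beta]$ of length at most $L$, with $\sigma=1$ on $(\alpha,t]$ and $\sigma=0$ on $(t,\beta]$. Each block has two properties.

(i) *$W_t$ is the maximum of $W$ on $[\alpha,\beta]$, and $W_\alpha,W_\beta<W_t-r$.* Moving the switch from $t$ to $s\in[\alpha,\beta]$ changes the sum by $W_s-W_t$. It leaves $D$ unchanged for interior $s$, and lowers $D$ by one at either endpoint. Optimality gives the weak inequalities, and regularity makes those at the endpoints strict.

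(ii) *$W$ has no fall of more than $r$ within $[\alpha,t]$, and no rise of more than $r$ within $[t,\beta]$.* Flipping $\sigma$ on such an interval would gain more than $r$ and add at most one descent.

Increments are nonzero, so (i) gives $X_t>0>X_{t+1}$. This is the claim about labels. By (i), the leftmost maximizer of $W$ on $[\alpha,\beta]$ is a peak. Conversely, let $\tau\in[\alpha,\beta)$ be a peak, with $a$ and $b$ as above.

- If $\tau>t$, then (ii) forces $a<t$. So $W_t<W_\tau$, contradicting (i).
- If $\tau\le t$, then (ii) forces $b>t$. So $W_t\le W_\tau$, and $\tau$ is a maximizer. An earlier maximizer $s\ge\alpha$ would have $s<a$ and $W_s-W_a>r$, contradicting (ii).

Thus each interval $[\alpha,\beta)$ contains exactly one peak, which proves the first claim.

Finally, $V$ is continuous and piecewise linear, with slope $-D(\sigma)$ at a maximizer wherever it is differentiable. Also $\mathbb EV(0)=\sum_i\mathbb EX_i^+=Lv$. Integrating the slope gives $\mathbb EV(r)=Lf_L(r)$. ∎

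**Lemma A.2.** *For $r>0$,*
$$Lf_L(r)\le\frac{Lv}{2r}+\frac r8,\qquad \frac v{2r+1}\le f_\infty(r)\le\frac v{2r}.$$

*Proof.* Put $y_0=r/2$. For $1\le i\le L$, let
$$U_i=(y_{i-1}+X_i-r)^+,\qquad T_i=(-y_{i-1}-X_i)^+,\qquad y_i=y_{i-1}+X_i-U_i+T_i .$$
Then $y_i\in[0,r]$. Write $S=\sum_iU_i$. With $\sigma_{L+1}=\sigma_1$, summation by parts gives
$$\sum_i\sigma_iX_i=\sum_i\sigma_i(U_i-T_i)+\sum_i(\sigma_i-\sigma_{i+1})y_i+\sigma_1(y_L-y_0).\tag{5}$$
Moreover $(y_{i-1}+X_i)^2=y_i^2+2rU_i+U_i^2+T_i^2$, and $X_i$ is independent of $y_{i-1}$. Taking expectations and summing,
$$Lv=\mathbb Ey_L^2-y_0^2+2r\,\mathbb ES+\sum_i\mathbb E(U_i^2+T_i^2).\tag{6}$$

By (5), $V(r)\le S+(y_L-y_0)^+$. Combining this with (6),
$$\mathbb EV(r)\le\frac{Lv}{2r}+\max_{0\le y\le r}\Big[(y-r/2)^+-\frac{y^2-r^2/4}{2r}\Big]=\frac{Lv}{2r}+\frac r8 .$$
This is the first bound. Dividing by $L$ and letting $L\to\infty$ gives $f_\infty(r)\le v/(2r)$.

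For the lower bound, let $j$ be the first index in $[i,L]$ with $U_j+T_j>0$. Set $\sigma_i=1$ if $j$ exists and $U_j>0$, and set $\sigma_i=0$ otherwise. The first sum on the right of (5) is then $S$. The remaining terms equal
$$\sum_{i<L}(\sigma_i-\sigma_{i+1})y_i+\sigma_Ly_L-\sigma_1y_0 .$$
For $i<L$, a descent has $y_i=r$, and a switch from 0 to 1 has $y_i=0$. Also $\sigma_L=1$ implies $y_L=r$. So these terms total at least $rD(\sigma)-r/2$, and $V(r)\ge S-r/2$.

We have $U_i\le p_0$, $T_i\le p_1$ and $\sum_i\mathbb ET_i=\mathbb ES+\mathbb Ey_L-y_0\le\mathbb ES+r/2$. Hence (6) gives
$$Lv\le(2r+1)\,\mathbb ES+r^2+r/2 .$$
Dividing by $L$ and letting $L\to\infty$ yields $f_\infty(r)\ge v/(2r+1)$. ∎

## Appendix B. Proof of Theorems 1 and 2

Fix any design and a cycle $C$ of length $L$. If item $i$ is at $R_k(i)$, set $\sigma_i=\phi_i=k$. If it is misplaced, set $\sigma_i=Z_i$ and $\phi_i=p_0$. Since $Z_iX_i=p_0Z_i=p_0X_i+v$,
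$$\sigma_iX_i=\phi_iX_i+v\,\mathbf 1\{i\text{ misplaced}\}.\tag{7}$$
Each descent of $\sigma$ involves a misplaced item, since otherwise two items would share a spot. Different descents involve disjoint pairs of items. So $D(\sigma)$ is at most the number of misplaced items in $C$.

For any function $g$ on spots, $\mathbb E[X_i\,g(R(i))]=v\sum_j\Delta_i(j)g(j)$. Since $\Delta_i$ has total mass zero,
$$\mathbb E[\phi_iX_i]=v\big[p_1\Delta_i(R_1(i))-p_0\Delta_i(R_0(i))\big].$$
Let $\bar c_C$ be the average of this bracket over $C$, and let $M_C$ be the expected number of misplaced items in $C$. Substitute $\sigma$ into (2), and use (7) and Lemma A.1. For every $r\ge0$,
$$Lv\,\bar c_C\le Lf_L(r)+(r-v)M_C.\tag{8}$$

For a calibrated design, $\bar c_C=c$. Taking $r=v$ gives $vc\le f_L(v)=v-v^2$, so $c\le1-v$. Optimizing over $r>v$ gives $M_C\ge L\varepsilon_L(c)$. Summing over the cycles proves Theorem 1.

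For a general design, sum (8) over the cycles and apply Lemma A.2:
$$nv\bar c\le\frac{nv}{2r}+r\Big(M+\frac K8\Big).$$
The choice $r=1/\bar c$ proves Theorem 2. ∎

## Appendix C. Proof of Proposition 1

On a cycle, consistency says that $\pi_{t+1}^0=\pi_t^1$ for each $t$. Call this common law $\kappa_t$. The events $\{Z_{t+1}=0,\ R(t+1)=t\}$ and $\{Z_t=1,\ R(t)=t\}$ are disjoint, and their probabilities sum to $\kappa_t(t)$. Neither occurs when $(Z_t,Z_{t+1})=(0,1)$. Hence $\kappa_t(t)\le1-v$.

If $L\ge3$, the spots $t-1$, $t$ and $t+1$ are distinct, so
$$
\begin{aligned}
M_C&=\sum_t\Big[p_0\big(1-\kappa_t\{t,t+1\}\big)+p_1\big(1-\kappa_t\{t-1,t\}\big)\Big]\\
&\ge\min(p_0,p_1)\sum_t\big(1-\kappa_t(t)\big)\ \ge\ \min(p_0,p_1)\,vL .
\end{aligned}
$$
Such cycles contain at least $n-2K$ items, which proves the first claim.

Now assume (1) as well, and put $\mu_i=\pi_i^0-c\delta_{i-1}=\pi_i^1-c\delta_i$. The first expression is nonnegative away from $i-1$, and the second is nonnegative away from $i$. So $\mu_i$ is a nonnegative measure of mass $1-c$. Consistency gives $\mu_{t+1}=\mu_t$, so the cycle has one common measure $\mu$. Therefore
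$$L-M_C=\sum_i\big(c+\mu\{i-1,i\}\big)\le cL+2(1-c).$$
Thus $M_C\ge(1-c)(L-2)$, and summing over the cycles completes the proof. ∎

## Appendix D. Proof of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Consider the rule with regular price $r>v$. By Lemma A.1 and rotation invariance, each index is a descent with probability $e=\nu_L(r)$.

An item $i$ with label 1 can be released only at descent $i$, and one with label 0 only at descent $i-1$. Therefore $\mathbb P(i\text{ released},\,Z_i=k)=p_ke$ for $k=0,1$. This is the first property.

Released items have $\sigma_i=Z_i$, so (7) holds with "released" in place of "misplaced". Let $g$ be the difference in the second property, which is the same for all items. The first property gives $\mathbb E[\phi_iX_i]=vg$. Exactly $D(\sigma)$ items are released, and $\sigma$ attains (2). Hence
$$vg=f_L(r)+(r-v)e.\tag{9}$$

The regular prices above $v$ form finitely many open intervals. On each of them, $\nu_L$ is constant and $f_L$ has slope $-\nu_L$, so $(g,e)$ is constant. The first interval gives $(g,e)=(1-v,v)$, and the last gives $e=0$.

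Suppose two neighboring intervals meet at $\gamma>v$. By continuity, both of their pairs satisfy (9) at $r=\gamma$, and so does every mixture of the two rules. Such a mixture has
$$e=\frac{vg-f_L(\gamma)}{\gamma-v}\le\varepsilon_L(g).$$
These mixtures cover all gains between that of the last interval and $1-v$. Smaller gains are obtained with $e=0$ by mixing the last rule with the trivial rule. ∎

*Proof of Theorem 3.* Every ring has between 2 and $m$ items. An item is cut with probability at most $2/m$. It is in the reserve with probability at most $(2m-1)/n$. Hence $\theta_d\ge1-5/\sqrt n$, and Step 3 is well defined.

The pool starts with at least $m$ spots. Each ring takes at most $m/2$ spots and returns equally many. So Steps 4 and 5 always produce a valid ranking.

Condition on Steps 1 and 2 and on the set of active items that keep their labels. These choices are independent of the true labels. The working labels are independent and have the original distribution. If an item is outside this set, its true label is never used, so its conditional $\Delta_d$ is zero.

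Suppose $d$ is in the set. When its ring is processed, the pool depends only on earlier rings. It is therefore independent of the labels and random choices in the ring of $d$. If $d$ is released, its destination is uniform on this pool, so the destination's law does not depend on $Z_d$. By Lemma 1, the probability of release does not depend on $Z_d$ either. The released mass thus cancels in $\Delta_d$. The remaining mass lies on $R_0(d)$ and $R_1(d)$, and Lemma 1 gives the conditional value $c(\delta_{R_1(d)}-\delta_{R_0(d)})$.

Each disputed item is active and keeps its label with probability exactly $1-5/\sqrt n$. Averaging proves (1) with the stated gain. For undisputed items, both sides of (1) are zero.

A misplaced item must be released, cut or in the reserve. No ring is longer than the cycle it came from. So Lemma 1 and (4) bound the expected number released by $\sum_iL_i\varepsilon_{L_i}(c)$. There are at most $2n/m$ cut items and at most $3m-2$ reserve items, for a total of at most $6\sqrt n$. ∎

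## Appendix E. Proof of Theorem 4

(a) Theorem 1 gives the lower bound. For large $n$, we have $c'=c/(1-5/\sqrt n)\le1-v$, and Theorem 3 applied to $c'$ gives gain exactly $c$. Each $\varepsilon_L$ is convex with values in $[0,v]$, so
$$\varepsilon_L(c')-\varepsilon_L(c)\le\frac{v\,(c'-c)}{1-v-c}=O(n^{-1/2})$$
uniformly in $L$. This gives the upper bound.

(b) The worst-case and single-cycle limits follow from (a) and (4). In a uniform permutation of $N\ge\ell$ items, the expected number of items in cycles of length at most $\ell$ is $\ell$. Hence, for fixed $\ell$, the ratio $M^*(c)/n$ lies between $\varepsilon_\ell(c)-o_P(1)$ and $\varepsilon_\infty(c)+o_P(1)$. Let $\ell\to\infty$.

(c) The steps are $\pm1/2$. For $(k-1)/2<r<k/2$, the gambler's ruin formula gives
$$\mathbb P(A_r<\infty)=\frac1{2k},\qquad\mathbb P(B_r<\infty)=\frac1{k+1}.$$
The two events are independent, so
$$f_\infty(k/2)=\frac14-\frac12\sum_{i=1}^k\frac1{2i(i+1)}=\frac1{4(k+1)}.$$
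Between consecutive points $k/2$, the function $(vc-f_\infty(r))/(r-v)$ is a ratio of affine functions and is therefore monotone. On $(1/4,1/2]$ it equals $v(r-1+c)/(r-v)$, which is non-decreasing. So the supremum in (3) can be taken over $r=k/2$, where the values are those stated. They are eventually positive and tend to zero, so the maximum is attained.

(d) Taking $r=1/c$ in (3) and using Lemma A.2 gives the lower bound. For the upper bound, put $\lambda=1+2v\le3/2$ and $x=2r+1$. By Lemma A.2,
$$\varepsilon_\infty(c)\le2v\sup_{x>\lambda}\frac{(c-1/x)^+}{x-\lambda}.$$
Let $w=c/(2-\lambda c)$. Since $\lambda c\le1$, we have $w\le c$, and so $2w-c=\lambda cw\ge\lambda w^2$. It follows that
$$w^2x+1/x\ge2w\ge c+\lambda w^2 .$$
The supremum is therefore at most $w^2\le c^2/(2-3c/2)^2$, which gives the claim. ∎

## Appendix F. Proof of Proposition 2

Join each of the $n$ items to its three spots. This gives a 3-regular bipartite graph with $n$ vertices on each side. Every such graph has at least $(4/3)^n$ perfect matchings (Voorhoeve, 1979).

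Generate a uniform perfect matching one item at a time. Given the earlier choices, let $q$ be the law of the ranker whose spot the next item uses, and put $x=1-\max_kq_k\le2/3$. The item's label is uniform and independent of the earlier choices. Couple its choice maximally with its label. The two agree with probability
$$\sum_k\min(q_k,1/3)\ge\frac13+\frac{2x}3,$$
because the two smaller entries of $q$ are at most $1/2$.

The entropy of $q$ in bits is at most $H_2(x)+x$, where $H_2$ is the binary entropy. This bound is concave and increasing on $[0,2/3]$. Let $\bar x$ be the average of $\mathbb Ex$ over the items. The chain rule and Jensen's inequality give
$$H_2(\bar x)+\bar x\ge\log_2(4/3)>0.41 .$$
Since $H_2(0.06)+0.06<0.39$, we have $\bar x>0.06$. The expected fraction in agreement is thus at least $1/3+1/25$. ∎
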